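# A Lower Bound for Grammatical Inference by Kernel PCA with Automaton-Computed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of states of a rational stochastic language can be estimated by Principal Component Analysis of its residuals, provided that the relevant eigenvalues exceed the sampling error. One may hope to enlarge small eigenvalues by embedding the strings with a well chosen kernel. We show that this can fail for every kernel whose features are computed by multiplicity automata of moderate size, even when the kernel is chosen with knowledge of the target.

For each $0<\alpha<1/2$ and all large $d$, we construct a language of rank at most $d$ that no automaton with $d^{1-\alpha}$ states approximates in $l_1$. Yet, for every embedding whose features have at most $2^{d^c}$ states each, the eigenvalues after the first $d^\alpha$ sum to at most $2^{-d^c}$ times the variance of one embedded string. Here $c>0$ depends only on $\alpha$. For targets generated by probabilistic automata, the same holds either for features with $d^{c\log d}$ states, or with the largest squared norm in place of the variance. Conversely, sufficiently large automaton features always remove the obstruction. No complexity assumption is used.

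## 1. Introduction

A *stochastic language* is a probability distribution $p$ on the strings over a finite alphabet. Its *residuals* are the functions $\dot up:v\mapsto p(uv)$, and its *rank* is the dimension of their span. The language is *rational* when this dimension is finite. The rank is then the least number of states of a *multiplicity automaton* (MA), that is, an automaton with real weights, computing $p$.

Bailly, Denis and Ralaivola (2009) estimate the span of the residuals by Principal Component Analysis (PCA) on a sample $S$. They show that the eigenvalues beyond the true rank have expected sum $O(1/|S|)$, and they infer the rank by comparing such sums with a threshold of that order. A direction whose eigenvalue lies far below the threshold is lost. The same dependence on the spectrum appears in the analysis of Hsu et al. (2009), and sharper concentration bounds (Denis et al., 2016) do not remove it.

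Bailly et al. close by proposing kernels and Hilbert space embeddings as an extension. Embeddings were later used by Song et al. (2010), and prefix and factor statistics by Balle et al. (2014). Many string kernels have features computed by automata (Cortes et al., 2004). We ask whether every target admits *some* kernel of this kind, of reasonable size, under which its important directions have large eigenvalues. The answer is negative.

The classical obstruction to learning automata is noisy parity (Kearns et al., 1994; Mossel & Roch, 2005). It does not settle this question, because each such target is exposed by a very small automaton that computes the right parity. The only difficulty is to find that automaton.

The closest results we know fix the target before the kernel. Koehler and Mossel (2022) give a Markov process on a tree that defeats low-degree polynomials and Gaussian kernels. Kurkin et al., as reported by Leyton-Ortega and Hamilton (2026), give a pair of distributions on the Boolean cube that defeats normalized translation-invariant kernels, whose features are parities. Our bounds cover all features computed by automata much larger than the target's own. These include parities, low-degree polynomials and the residuals of the target itself.

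Section 2 summarizes the results and Section 3 fixes notation. The targets are constructed in Section 4, and their eigenvalues are studied in Section 5.

## 2. Overview of Results

An embedding sends each string $x$ to a matrix $\Phi(x)$, and PCA is applied to the sample mean of $\Phi$. The mean squared sampling error is exactly $V/|S|$, where $V$ is the variance of $\Phi$. It is at most $\Lambda/|S|$, where $\Lambda=\max_x\|\Phi(x)\|^2$. The second quantity corresponds to the threshold of Bailly et al.

We construct targets of rank at most $d$ that require more than $d^{1-\alpha}$ states for any useful approximation. Their eigenvalues after the first $d^\alpha$ nevertheless sum to at most $2^{-d^c}\sigma^2$, in each of the following cases (Proposition 2).

| Case | Target | Noise level $\sigma^2$ | States allowed per feature, $K$ |
|---|---|---|---|
| A | rational stochastic language | $V$ | $2^{d^c}$ |
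| B | probabilistic automaton | $V$ | $d^{c\log d}$ |
| C | probabilistic automaton | $\Lambda$ | $2^{d^c}$ |

These eigenvalues therefore stay below $\sigma^2/|S|$ until $|S|\ge 2^{d^c}$. The number of features and their weights are unrestricted.

We also bound from both sides the feature size at which the obstruction disappears. Consider targets on strings of length $\ell$ that use $w$ states at each position, with $w$ large and $\ell\ge(2w)^{30}$. Features with $\ell^{c\sqrt w}$ states per position can all fail (Proposition 3). Features with $(4\ell+1)^w$ states per position always suffice (Proposition 4).

The construction encodes a bit as a random string. The bit is easy to decode and a small automaton computes the law of the string, but the bit has almost no effect on the mean of any statistic computed by an automaton with up to $K$ states. The target writes the same random message twice in this code.

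## 3. Preliminaries

Let $\Sigma=\{0,1\}$. For a real function $\mu$ and a vector-valued function $F$ on $\Sigma^\ell$, write $\mu[F]=\sum_x\mu(x)F(x)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $\|F\|_\infty=\max_x\|F(x)\|$.

For a distribution $\mu$, let $\mathbb V_\mu[F]=\min_y\mu[\|F-y\|^2]$. If $\mu\le C\mu'$ pointwise, then $\mathbb V_\mu\le C\,\mathbb V_{\mu'}$. Duality between the operator norm and the trace norm gives

$$\Big|\sum_{x,y}A(x,y)B(x,y)\Big|\le\|A\|_{op}\sqrt{\operatorname{rank}B}\;\|B\|.\tag{1}$$

### 3.1. Width

For $f:\Sigma^\ell\to\mathbb R$, the *cut matrix* $H_i(f)$ has entries $f(uv)$, where $|u|=i$ and $|v|=\ell-i$. The *width* of $f$ is $\max_i\operatorname{rank}H_i(f)$. An MA with $K$ states computes a function of width at most $K$ on each length.

Extend $f$ by zero to the other lengths. Its Hankel matrix $H(f)=(f(uv))_{|u|,|v|\le\ell}$ is the direct sum of the cut matrices. The rank of $f$ is thus the sum of their ranks, which is at most $\ell+1$ times the width.

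We use three elementary facts.

* Width is subadditive under sums and submultiplicative under pointwise products.
* The concatenation $(f\otimes g)(xy)=f(x)g(y)$ has width at most the larger of the two widths.
* Fixing a block of consecutive letters, or applying any linear form to that block, does not increase the width. Indeed, each new cut matrix is an old one multiplied on one side by a matrix.

A distribution on $\Sigma^\ell$ has *positive width* at most $w$ if it is generated by a probabilistic automaton with $\ell+1$ layers of at most $w$ states. Positive width bounds width, and it obeys the same rules for mixtures and concatenations.

Finally, we measure the importance of the directions beyond the first $j$ by

$$\Delta_j(p)=\min\{\|H(p)-M\|_1:\operatorname{rank}M\le j\}.$$

For comparison, $\|H(p)\|_1=\ell+1$.

### 3.2. Embeddings

An *embedding* consists of two finite families of real features $\phi=(\phi_a)$ and $\psi=(\psi_b)$ on $\Sigma^{\le\ell}$. It has *width at most $K$* if every feature has width at most $K$ on every length. Put

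$$\Phi(x)=\sum_{uv=x}\phi(u)\psi(v)^{\top},\qquad C(p)=p[\Phi]=\sum_{u,v}p(uv)\,\phi(u)\psi(v)^\top .$$

The rank of $C(p)$ is at most that of $p$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C(p)^\top C(p)$. By the Eckart–Young theorem,

$$T_j(p):=\sum_{i>j}\lambda_i=\min_{\operatorname{rank}M\le j}\|C(p)-M\|^2 .$$

Set $V=\mathbb V_p[\Phi]$ and $\Lambda=\|\Phi\|_\infty^2\ge V$. Let $p_S$ be the empirical distribution of an i.i.d. sample $S$, drawn after the embedding is fixed. For every $q$ on $\Sigma^\ell$ of rank at most $j$, the choice $M=C(q)$ gives

$$T_j(p)\le\|C(p)-C(q)\|^2,\qquad \mathbb E\,T_j(p_S)\le \frac V{|S|}+\|C(p)-C(q)\|^2.\tag{2}$$

With indicators of strings as features, $C(p)=H(p)$ and $\Lambda=\ell+1$. This is the setting of Bailly et al., whose threshold is $\ell/|S|$. We omit their centering step, an orthogonal projection that can only lower the eigenvalues.

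The definition covers the usual variants.

* Selecting and rescaling rows and columns in any way gives width 1.
* Counting the occurrences of $z$ as a prefix, factor or subsequence gives width at most $|z|+1$.
* A rational kernel $\sum_z\tau(u,z)\tau(u',z)$, where the transducer $\tau$ has $K$ states and outputs of length at most $n$, has features $\tau(\cdot,z)$ of width at most $K(n+1)$.
* Infinite mixtures of such kernels reduce to finite ones by Carathéodory's theorem, since the domain is finite.

It does not cover arbitrary nonlinear functions of an automaton's output, or nonlinear maps applied to the residuals themselves.

## 4. Principle of the construction

### 4.1. Hiding a signed measure

A *$K$-statistic* is a map into a Euclidean space whose coordinates all have width at most $K$. Let $\mu$ be a distribution and $\delta$ a real function on $\Sigma^h$. We consider two properties, each required for all $K$-statistics $F$:

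$$\text{(V)}\quad\|\delta[F]\|^2\le\beta\,\mathbb V_\mu[F],\qquad\qquad\text{(M)}\quad\|\delta[F]\|^2\le\beta\,\|F\|_\infty^2 .$$

It is enough to check (V) for scalar $F$. Both properties extend to concatenations with no loss in $K$.

**Lemma 1.** *For $I\subseteq\{1,\dots,N\}$, let $\delta_I$ be the concatenation of $N$ factors, equal to $\delta$ at the positions in $I$ and to $\mu$ elsewhere. Let $\mathcal I$ be a family of nonempty such sets, let $\xi=\sum_{I\in\mathcal I}\delta_I$, and let $F$ be a $K$-statistic on $\Sigma^{hN}$. Then (V) and (M) imply, respectively,*

$$\|\xi[F]\|^2\le\Big(\sum_{I\in\mathcal I}\beta^{|I|}\Big)\mathbb V_{\mu^{\otimes N}}[F],\qquad\|\xi[F]\|\le\Big(\sum_{I\in\mathcal I}\beta^{|I|/2}\Big)\|F\|_\infty .$$

*Proof.* Assume (V) and take $F$ scalar. Let $E_i$ average the $i$-th block with respect to $\mu$, and let

$$F_I=\prod_{i\in I}(\mathrm{Id}-E_i)\prod_{i\notin I}E_i\,F .$$

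These functions are orthogonal in $L^2(\mu^{\otimes N})$, and their squared norms over $I\neq\emptyset$ sum to the variance of $F$ (Efron & Stein, 1981).

In the expression for $F_I$, replace the operators $\mathrm{Id}-E_i$, one at a time, by summation of block $i$ against $\delta$. Consider one replacement and fix the values of all other blocks. The operator acts on a function $g$ of block $i$, obtained from $F$ by applying one linear form to each other block. So $g$ has width at most $K$, and $\delta[g]^2\le\beta\mu[(g-\mu[g])^2]$.

Averaging over the other blocks, we see that each replacement multiplies the squared norm by at most $\beta$. The last one leaves the constant $\delta_I[F]$. Hence $\delta_I[F]^2\le\beta^{|I|}\mu^{\otimes N}[F_I^2]$, and the Cauchy–Schwarz inequality gives the first bound.

Assume (M). Averaging the blocks outside $I$ does not increase the supremum norm. By the same observation on widths, each summation against $\delta$ multiplies that norm by at most $\sqrt\beta$. The triangle inequality gives the second bound. □

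### 4.2. Encoding one bit

An *$(m,K)$-pair* consists of two distributions $\nu_0,\nu_1$ on some $\Sigma^h$ with the following properties.

* Some decoder $\Sigma^h\to\{0,1\}$ returns $z$ with probability at least $1-m^{-3}$ under $\nu_z$, for $z=0,1$.
* The function $\delta=(\nu_0-\nu_1)/2$ satisfies (V) with respect to $\nu=(\nu_0+\nu_1)/2$, or satisfies (M), with $\beta=1/8$.

We say that the pair has type (V) or (M) accordingly.

In our first construction, the bit changes the frequency of a rare event by a factor of four. A decoder watches for the event. A statistic of small width cannot concentrate on it, and so incurs the variance of the common outcomes.

**Lemma 2.** *Let $a,m,G,K$ be positive integers with $K+1\le 2^a/(3000\,mG)$. Let $U$ be uniform on $\Sigma^a\times\Sigma^a$, and let $t$ be a nonnegative integer-valued function on this set with $U[t]\le G$ and $U(t=0)\ge1/G$. Suppose that some complex $2^a\times2^a$ matrix $e$, with entries of modulus one and orthogonal rows, equals $1$ wherever $t=0$.*

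*Then there is an $(m,K)$-pair of type (V) and length $h=36000\,am^2G^3$. Its width and positive width exceed those of $\rho=t/\|t\|_1$ by at most one.*

*Proof.* Orthogonality forces $t\not\equiv0$, so $\rho$ is defined. Put $\eta=1/(3000\,mG^2)$ and $N=18000\,m^2G^3$, and let

$$\mu_0=(1-\eta)\rho+\eta U,\qquad\mu_1=(1-4\eta)\rho+4\eta U,\qquad\nu_z=\mu_z^{\otimes N}.$$

The claims on length and width follow from Section 3.1.

The number of blocks with $t=0$ is binomial. Its mean is $M=N\eta\,U(t=0)\ge6m$ under $\nu_0$, and $4M$ under $\nu_1$. The decoder compares this number with $2M$. By the Chernoff bounds, it errs with probability at most $\exp(-M/3)\le\exp(-2m)\le m^{-3}$.

Now let $f$ have width at most $K$ on one block, and put $g=f-\mu_0[f]$. As a $2^a\times2^a$ matrix, $g$ has rank at most $K+1$. Since $\|e\|_{op}=2^{a/2}$, inequality (1) gives

$$|U[eg]|^2\le(K+1)2^{-a}\,U[g^2]\le\eta G\,U[g^2].$$

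Since $|1-e|^2\le4t$, we also have

$$|U[(1-e)g]|^2\le4U[tg^2]\le4G\rho[g^2].$$

Together with $\rho[g]^2\le\rho[g^2]$, these bounds give

$$(U[f]-\rho[f])^2\le G\Big(3\sqrt{\rho[g^2]}+\sqrt{\eta U[g^2]}\Big)^2\le10G\big(\rho[g^2]+\eta U[g^2]\big)\le11G\,\mathbb V_{\mu_0}[f].$$

Thus $\mu_1-\mu_0=3\eta(U-\rho)$ satisfies (V) with respect to $\mu_0$, with constant $\beta_0=100\eta^2G$. Note that $N\beta_0=1/5$.

Expand $\nu_1=(\mu_0+(\mu_1-\mu_0))^{\otimes N}$ and apply Lemma 1 to the family of all nonempty sets. For every $K$-statistic $F$,

$$\|\nu_1[F]-\nu_0[F]\|^2\le\big((1+\beta_0)^N-1\big)\mathbb V_{\nu_0}[F]\le\tfrac14\mathbb V_{\nu_0}[F]\le\tfrac12\mathbb V_\nu[F].$$

Dividing by four gives $\beta=1/8$. □

For type (M), a probabilistic automaton that plants a single coincidence is enough. The proof adapts the trace norm and polynomial argument of Razborov (2003) to vector-valued statistics.

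**Lemma 3.** *Let $m,D$ be positive integers, let $n=12D^2$, and let $R$ be the least power of two with $R\ge nm^3$. There is an $(m,4^D)$-pair of type (M), with length $2n\log_2R$ and positive width at most $nR$.*

*Proof.* A string encodes, in binary, two vectors $x,y\in\{0,\dots,R-1\}^n$. Let $\nu_0$ be uniform. To draw from $\nu_1$, draw from $\nu_0$, choose $i$ uniformly, and replace $y_i$ by $x_i$. An automaton generating $\nu_1$ need only store $i$ and $x_i$. The decoder tests whether $x$ and $y$ agree in some coordinate, and errs with probability at most $n/R\le m^{-3}$.

Let $\omega_\theta$ be the law obtained by making this replacement at each coordinate independently with probability $\theta$. Let $J$ be the $R\times R$ matrix with all entries $1/R$. As a matrix indexed by $x$ and $y$,

$$\omega_\theta=R^{-n}\big(J+\theta(\mathrm{Id}-J)\big)^{\otimes n}=R^{-n}\sum_{i=0}^n\theta^i\,\Pi_i,$$

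where the power is a Kronecker power and the $\Pi_i$ are mutually orthogonal projections.

Let $F$ be a $4^D$-statistic with $\|F\|_\infty\le1$, and put $P(\theta)=\omega_\theta[F]$. Then $\|P(\theta)\|\le1$ on $[0,1]$, and $P'(0)=n(\nu_1[F]-\nu_0[F])$.

Let $Q$ consist of the terms of $P$ of degree at most $D$. For $0\le\theta\le1/2$, the discarded part of $\omega_\theta$ has operator norm at most $R^{-n}2^{-D}$. By (1), its pairing with a coordinate $f$ of $F$ is at most $R^{-n}\|f\|=\nu_0[f^2]^{1/2}$ in absolute value. Summing squares over the coordinates gives $\|P(\theta)-Q(\theta)\|\le1$. Hence $\|Q(\theta)\|\le2$ on $[0,1/2]$.

A. A. Markov's inequality states that a real polynomial of degree at most $D$, bounded in absolute value by $M$ on an interval of length $l$, has derivative at most $2D^2M/l$ in absolute value there. Applied in every direction, it gives $\|P'(0)\|=\|Q'(0)\|\le8D^2$. Therefore $\|\delta[F]\|\le4D^2/n=1/3$, whose square is less than $1/8$. □

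### 4.3. Examples

We apply Lemma 2 to two functions $t$.

**Example A.** Let $R=2^b$ and $a=nb$, and read $x,y\in\Sigma^a$ as vectors in $\{0,\dots,R-1\}^n$. Their integer inner product takes at most $nR^2$ values. Let $s$ be a most frequent one, and put

$$t=(\langle x,y\rangle-s)^2,\qquad e=\exp\big(2\pi\mathrm i(\langle x,y\rangle-s)/R\big),\qquad G=n^2R^4.$$

The matrix $e$ is a unimodular multiple of the Fourier matrix of $(\mathbb Z/R\mathbb Z)^n$, so the hypotheses on $t$ and $e$ hold.

At a cut inside $x$, write $x=x'+x''$, where $x'$ is the contribution of the bits already read. The decomposition $\langle x',y\rangle+(\langle x'',y\rangle-s)$ shows that $\langle x,y\rangle-s$ has rank at most $n+1$ at this cut. Cuts inside $y$ are symmetric. Hence $\rho$ has width at most $(n+1)^2$.

**Example B.** Let $a=n^2$, and split $x$ and $y$ into $n$ pieces of $n$ bits. Let $t$ count the indices $i$ for which $\langle x_i,y_i\rangle$ is odd. Then $e=(-1)^t$ is the Walsh–Hadamard matrix, and we may take $G=2^n$.

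To draw from $\rho$, choose $i$ uniformly, choose a uniform pair $(x_i,y_i)$ with odd inner product, and fill the other positions uniformly. Hence $\rho$ has positive width at most $n4^n$.

### 4.4. Building the target

We now represent each bit of a message as the parity of $m$ encoded bits. Combining repetition with parity is the polarization method of Sahai and Vadhan (2003). Here it drives the advantage of the decoder and that of the $K$-statistics in opposite directions.

**Proposition 1.** *Take an $(m,K)$-pair of length $h$ and width at most $w_0$. Let $1\le k\le m$ and $L\ge0$ be integers, and put $\ell=2kmh+L$. There are stochastic languages $p,q$ on $\Sigma^\ell$ with the following properties.*

*(a) The rank of $q$ is at most $4kmhw_0+L+1$, and the width of $p$ is at most $2^{k+3}w_0$. If $w_0$ bounds the positive width of the pair, the second bound holds for positive width.*

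*(b) For every $j$, we have $\Delta_j(p)\ge(L+1)(1-6/m)-j2^{-k}$. Every $r:\Sigma^*\to\mathbb R$ of rank at most $j$ satisfies $\|p-r\|_1\ge1-6/m-j2^{-k}$.*

*(c) For every $K$-statistic $F$, the quantity $\|p[F]-q[F]\|^2$ is at most $8^{-m}\mathbb V_p[F]$ if the pair has type (V), and at most $8^{-m}\|F\|_\infty^2$ if it has type (M).*

*Proof.* Given $z\in\{0,1\}^{2km}$, concatenate independent blocks drawn from $\nu_{z_1},\dots,\nu_{z_{2km}}$, and insert $0^L$ in the middle. Divide $z$ into $2k$ consecutive groups of $m$ bits.

Let $q$ be the law of the string when $z$ is uniform. Let $p'$ be its law when $z$ is uniform subject to groups $i$ and $k+i$ having the same parity $s_i$, for each $i\le k$. The message $s\in\{0,1\}^k$ is then uniform. Define

$$p=(1-2^{-m})p'+2^{-m}q .$$

(a) The language $q$ is a concatenation of copies of $\nu$ and of the padding. It has rank one at the $L+1$ central cuts, and rank at most $2w_0$ at the other $2kmh$ cuts.

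For $p'$, consider a cut in block $i$. Condition on $s$, on $z_i$, and on the parity of the earlier bits in the same group. The earlier blocks, the current block and the later blocks are then independent, so the cut has rank at most $2^{k+2}w_0$. At a central cut it suffices to condition on $s$. In the positive case, the same data, together with a state of the automaton for $\nu_{z_i}$, form the states of a layered probabilistic automaton. Mixing with $q$ adds at most $2w_0$.

(b) At a central cut, label each prefix and each suffix by the $k$ parities obtained by decoding its blocks. Under $p$, both labels equal a common uniform message, except with probability at most $2^{-m}+2km\cdot m^{-3}\le3/m$.

Keep the rows and columns of $H(p)$ that belong to central cuts, and add up those with the same length and label. These operations increase neither ranks nor $l_1$ distances. The result lies within $l_1$ distance $6(L+1)/m$ of $2^{-k}\mathrm{Id}$, where the identity has order $(L+1)2^k$.

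If $M$ has rank at most $j$, then $2^{-k}\mathrm{Id}-M$ has at least $(L+1)2^k-j$ singular values of size at least $2^{-k}$. The entrywise $l_1$ norm dominates the trace norm, so the first claim follows. The same argument at a single central cut gives the second.

(c) Fix the padding, which does not increase the width of $F$. Expand the product of the factors $\nu_{z_i}=\nu+(-1)^{z_i}\delta$ and average over $z$. This gives

$$p'-q=\sum_{\emptyset\ne A\subseteq\{1,\dots,k\}}\delta_{I(A)},$$

where $I(A)$ is the union of the groups $i$ and $k+i$ over $i\in A$. Thus $|I(A)|=2m|A|$. We apply Lemma 1 and the inequality $(1+y)^k-1\le2ky$, valid for $0\le ky\le1$.

For type (V), using $q\le2^mp$, we obtain

$$\|p[F]-q[F]\|^2\le2k\,64^{-m}\,\mathbb V_q[F]\le2k\,32^{-m}\,\mathbb V_p[F]\le8^{-m}\,\mathbb V_p[F].$$

For type (M), the factor in front of $\|F\|_\infty^2$ is at most $(2k\,8^{-m})^2\le8^{-m}$. □

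Part (c) applies beyond PCA. Take a pair of type (V), and suppose that a learner sees only the means of statistics of width $K$, each up to an error of $8^{-m/2}$ standard deviations. The exact means under $q$ are valid answers for both targets, so no number of adaptive requests separates them. Yet for large $m$ and $k$, a single string separates them with high probability: decode its two labels and compare them.

## 5. Eigenvalues

Each entry of $\Phi$ is a sum of $\ell+1$ concatenations of two features. An embedding of width at most $K/(\ell+1)$ therefore makes $\Phi$ a $K$-statistic, and Proposition 1(c) then bounds the term $\|C(p)-C(q)\|^2$ in (2).

### 5.1. Lower bound in terms of the rank

**Proposition 2 (main result).** *For every $0<\alpha<1/2$ there is $c>0$ such that the following holds for all large $d$, in each case of the table of Section 2. There is a stochastic language $p$ of rank at most $d$, on binary strings of one length $\ell\le d^\alpha$, such that:*

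*(i) every $r:\Sigma^*\to\mathbb R$ of rank at most $d^{1-\alpha}$ satisfies $\|p-r\|_1\ge1-d^{-c}$;*

*(ii) for $j=\lfloor d^\alpha\rfloor$, every embedding of width at most $K$ and every sample size,*

$$T_j(p)\le2^{-d^c}\sigma^2,\qquad\mathbb E\,T_j(p_S)\le\Big(\frac1{|S|}+2^{-d^c}\Big)\sigma^2 .$$

*In cases B and C, $p$ is generated by a probabilistic automaton with at most $d$ states.*

*Proof.* Let $m=\lceil d^{\alpha/30}\rceil$, $k=\lceil(1-\alpha/2)\log_2d\rceil$ and $L=0$. Choose an $(m,K_0)$-pair as follows.

* In case A, use Example A with $b=1$ and $n=m$. Then $h=O(m^9)$, $w_0=O(m^2)$ and $K_0=2^{m-O(\log m)}$.
* In case B, use Example B with $n=\lfloor\log_2m\rfloor$. Then $h=O(m^6)$, $w_0=O(m^3)$ and $K_0=2^{n^2-O(n)}$.
* In case C, use Lemma 3 with $D=m$. Then $h=O(m^3)$, $w_0=O(m^7)$ and $K_0=4^m$.

In cases B and C, $w_0$ bounds the positive width. For large $d$ we have $k\le m$, so Proposition 1 applies.

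In all three cases, the rank of $q$ and the quantity $(\ell+1)w_0$ are $O(m^{13})=o(d^{\alpha/2})$. Hence $q$ has rank at most $j$, and $p$ needs at most $(\ell+1)2^{k+3}w_0\le d$ states.

By part (b), the distance in (i) is at least $1-6/m-d^{-\alpha/2}$. Part (c) and (2) give (ii), with $8^{-m}$ in place of $2^{-d^c}$, for every embedding of width at most $K_0/(\ell+1)$. Since $\ell$ is polynomial in $m$, a small enough $c$ gives all the stated bounds. □

For $|S|\le2^{d^c}$, the expected tail sum is thus at most $2\sigma^2/|S|$. This is twice the bound $\sigma^2/|S|$ that (2) gives for a target whose rank really is $j$.

In cases A and B, measuring the sampling error in operator norm changes only the constant $c$ in the required sample size. The matrix $C(p_S)-C(p)$ has rank at most $|S|(\ell+1)+d$, so its expected squared operator norm is at least $V/\big(|S|\,(|S|(\ell+1)+d)\big)$.

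### 5.2. Lower bound in terms of the width

**Proposition 3.** *There is an absolute constant $c>0$ such that, for all large $w$ and all $\ell\ge(2w)^{30}$, some stochastic language $p$ on $\Sigma^\ell$ of width at most $w$ satisfies $\Delta_{2\ell}(p)\ge\ell/4$, while*

$$T_{2\ell}(p)\le2^{-\ell^c}\,V$$

*for every embedding of width at most $\ell^{c\sqrt w}$.*

*Proof.* Let $k=4$, and let $n=\Theta(\sqrt w)$ be the largest integer for which $w_0=(n+1)^2+1$ is at most $w/2^7$. Let $m=R$ be the largest power of two not exceeding $\ell^{1/30}$. Then $R\ge w$.

Example A has $G\le R^6$, so it gives an $(m,K_0)$-pair with $h=O(R^{22})$ and $K_0=\Omega(R^{n-7})$. For large $w$, we have $4kmhw_0=O(R^{24})\le\ell/2$.

Apply Proposition 1 with $L=\ell-2kmh\ge\ell/2$. Then $p$ has width at most $w$ and $q$ has rank at most $2\ell$. Once $m\ge24$, part (b) gives

$$\Delta_{2\ell}(p)\ge\frac{3\ell}8-\frac\ell8=\frac\ell4 .$$

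Finally, $K_0/(\ell+1)=\Omega(R^{n-37})$, which is at least $\ell^{c\sqrt w}$ for a small enough $c$. Part (c) and (2) give the bound on $T_{2\ell}(p)$. □

### 5.3. Large features suffice

Some restriction on the width is necessary. We first round residuals to a finite net, in the spirit of Rabin's (1963) theorem on isolated cut points.

**Lemma 4.** *Let $\ell\ge1$ and $h\le\ell$, and let $f:\Sigma^h\to\mathbb R$ have width at most $w$. There is a function $s:\Sigma^h\to\{-1,1\}$ of width at most $(4\ell+1)^w$ with $f[s]\ge\|f\|_1/2$.*

*Proof.* We may assume that $\|f\|_1=1$. Let $W_i$ be the span of the residuals $\dot uf$ with $|u|=i$, equipped with the $l_1$ norm, and let $\gamma=1/(2\ell)$. By comparison of volumes, the unit sphere of $W_i$ has a $\gamma$-net with at most $(1+2/\gamma)^w=(4\ell+1)^w$ points.

For each unit vector $g\in W_i$, define $s_g$ by backward induction on $i$. If $i=h$, let $s_g$ be the sign of $g$. Otherwise, for each letter $x$, let $g_x$ be a point of the net of $W_{i+1}$ nearest to $\dot xg/\|\dot xg\|_1$, chosen arbitrarily if $\dot xg=0$. Put $s_g(xv)=s_{g_x}(v)$.

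Since $\sum_x\|\dot xg\|_1=1$, induction gives $g[s_g]\ge1-(h-i)\gamma$. Take $s=s_f$. Each of its cut matrices has at most $(4\ell+1)^w$ distinct rows. □

**Proposition 4.** *Let $p$ be a stochastic language on $\Sigma^\ell$, $\ell\ge1$, of width $w$ and rank $d$. There is an embedding of width at most $(4\ell+1)^w$, depending on $p$, such that $\Lambda>0$ and, for every $j$,*

$$T_j(p)\ge\frac{\Delta_j(p)^2}{16\,d^4}\,\Lambda .$$

*Proof.* Let $X_i$ be the column space of $H_i(p)$. Its elements are functions on $\Sigma^i$ of width at most $w$. By Lemma 4, the sign-valued functions of width at most $(4\ell+1)^w$ induce linear forms that span the dual of $X_i$.

Choose among these forms a basis with maximal absolute determinant. By Cramer's rule, each of the others is a combination of this basis with coefficients in $[-1,1]$. Extend the chosen functions by zero to the other lengths, and collect them over all $i$ to form $\phi$.

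The map $A:f\mapsto f[\phi]$ is then a bijection from $\bigoplus_iX_i$ onto $\mathbb R^d$, and Lemma 4 gives $\|f\|_1\le2\|Af\|_1$. Construct $\psi$ and $B$ in the same way from the row spaces, so that $C(p)=(A\otimes B)H(p)$.

Let $C'$ be a best approximation of $C(p)$ of rank at most $j$. The matrix $(A^{-1}\otimes B^{-1})C'$ also has rank at most $j$. Hence

$$\Delta_j(p)\le4\|C(p)-C'\|_1\le4d\sqrt{T_j(p)} .$$

Each $\Phi(x)$ is a nonzero $d\times d$ matrix with entries in $\{-1,0,1\}$, so $0<\Lambda\le d^2$. The claim follows. □

For the targets of Propositions 2 and 3, this embedding lifts the tail sum above $\Lambda/|S|$ at a polynomial sample size.

## 6. Conclusion

The dependence of PCA-based inference on small eigenvalues cannot in general be removed by a better basis, a rescaling, or a kernel whose features are automata of polynomial size. This remains true for probabilistic automata, and when the kernel is designed from the target. In the range of Proposition 3, the worst-case feature width needed to obtain polynomially large eigenvalues lies between $\ell^{c\sqrt w}$ and $(4\ell+1)^w$.

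The bounds compare eigenvalues with mean squared sampling errors, as the original analysis does. They do not apply to procedures that use individual strings in other ways, for instance through likelihoods or through the tails of an unbounded feature. The constants have not been optimized.

Two questions remain open. The first is the correct exponent between $\sqrt w$ and $w$. The second is whether case B holds with features of size $2^{d^c}$.
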